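# Exact Minimax Regression under a Generic Lipschitz First-Order Differential Equation, with Uncorrelated Errors and Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Braun obtained the asymptotic bias and variance of kernel estimators assisted by an equation $g'=F(x,g)$. We give a finite-sample optimality theory for their model. The equation is known and holds exactly, the slopes of $F$ in $g$ lie in a given interval of length $2L$, and the errors are uncorrelated with mean zero and variance $\sigma^2$. For every design in $[a,b]$ and every loss that is the square of a continuous seminorm, an estimator found by solving one monotone scalar equation has risk at most $\sigma^2\rho$, where $\rho$ is the value of an explicit convex program. For exponential growth, and for a generic equation in the sense of Baire category, $\sigma^2\rho$ is exactly the minimax risk among all estimators. For every equation in the class, a single fitted curve is within a factor $5+L(b-a)/2$ of minimax for all these losses. Although the model has one parameter, its minimax sum of squared errors can grow like $\sigma^2L(b-a)/4$, whereas it is $O(\sigma^2)$ under independent normal errors. Higher-order equations and an unknown bounded growth rate are treated up to explicit factors.

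## 1. Introduction

A kernel smoother needs observations near the point of estimation. Where the design has gaps, local polynomial fits [7] become unstable or undefined. A differential equation for the regression function carries information across such gaps, and Ge and Braun [8] used it to reduce a local polynomial of any degree to one unknown. This paper asks how much accuracy the equation can supply when only two moments of the errors are specified.

### 1.1 The Differential Equation Regression Model

The model of [8] is

$$y_i=g(x_i)+\varepsilon_i,\qquad g'(x)=F(x,g(x)),\qquad a\le x_1\le\dots\le x_n\le b. \tag{1}$$

Ties and gaps are allowed. If the design is random, we condition on it. We assume the following.

- **(I)** The function $F$ is known and continuous on $[a,b]\times\mathbb R$, and $\lambda_-\le \{F(x,p)-F(x,q)\}/(p-q)\le\lambda_+$ for $p\ne q$.
- **(II)** The error vector has mean zero and covariance $\sigma^2I$, with $\sigma>0$.

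Let $\mathcal F$ be the set of functions satisfying (I), and put

$$\lambda=\frac{\lambda_++\lambda_-}2,\qquad L=\frac{\lambda_+-\lambda_-}2,\qquad \Lambda=|\lambda|+L .$$

Ge and Braun describe their observations as independent, but their calculations use only (II). Our upper bounds include independent errors as a special case. Our lower bounds concern the whole class (II) unless stated otherwise.

### 1.2 From Exponential Growth to Nonlinear Equations

The main result of [8] concerns $g'=\lambda g$ with $\lambda$ known. Their DE1-$k$ estimator fits a Taylor polynomial of degree $k$, using a kernel $K$ and a bandwidth $h$. At an interior point $x_0$ where the design density $f$ is smooth and positive, its bias has order $h^{k+1}$ for odd $k$ and $h^{k+2}$ for even $k$. Its variance is asymptotically

$$\frac{\sigma^2R(K)}{nhf(x_0)},\qquad R(K)=\int K^2. \tag{2}$$

They later gave such expansions for linear equations [9], misspecified exponential models [10] and smooth nonlinear equations [11].

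Theorem 1 below retains the variance (2) under (I) alone, with negligible bias. Our main result, Theorem 2, finds the best weights and the exact minimax risk. At a point, for example, our estimator satisfies

$$E\{\hat g(x_0)-g(x_0)\}^2\le \frac{\sigma^2}{\sum_{i=1}^n\exp\{2\lambda(x_i-x_0)-2L|x_i-x_0|\}} \tag{3}$$

for every $F\in\mathcal F$, every design and every $x_0\in[a,b]$. For exponential growth ($L=0$) and for generic $F\in\mathcal F$, no estimator has a smaller maximal risk. The theorem is equally exact for integrated, uniform and in-sample losses, where the lower bound must combine several directions of perturbation.

### 1.3 An Example with a Sparse Tumour Growth Design

The sparse tumour data of [8] were recorded on days 21, 25, 28, 42 and 45. Suppose that a known growth equation has slopes between $0.1$ and $0.2$ per day. No observation lies within six days of day 35, yet (3) bounds the mean squared error there by $0.087\sigma^2$. With the weights of Theorem 3, the expected sum of squared errors over the five observation times is at most $1.59\sigma^2$.

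The closest earlier work is [8–11]. Equation-constrained local polynomials go back to Ding and Wu [4], and a spline approach is given in [16]. Doumèche [6] finds minimax rates under approximate linear partial differential equations with independent observations. Gozalo and Linton [12] fit nonlinear parametric families locally. With normal errors, Donoho [5] shows that a two-point modulus governs the estimation of linear functionals over convex classes, and Cai and Low [3] study nonconvex classes. The Gauss–Markov theorem, discussed recently in [15], uses only (II) but concerns linear models. The solutions of a nonlinear equation generally form a nonconvex set, and we use their ordering in place of convexity.

Section 2 defines the estimator, and Section 3 derives its risk and the matching lower bound. Section 4 compares it with other estimators and with what normal errors permit. Section 5 treats particular growth models and higher-order equations. Section 6 discusses limitations.

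## 2. Proposed Method

For a function $u$, write $\mathbf u=(u(x_1),\dots,u(x_n))^T$, and let $\|u\|$ be the Euclidean norm of $\mathbf u$. The supremum norm on $[a,b]$ is $\|u\|_\infty$.

Fix $x_0\in[a,b]$. By (I), there is a unique solution $\varphi(\cdot\,;\alpha)$ on $[a,b]$ with $\varphi(x_0;\alpha)=\alpha$. Distinct solutions do not cross, and their difference $u$ satisfies $\lambda_-\le u'/u\le\lambda_+$. Every positive difference of solutions therefore belongs to the cone

$$\mathcal C=\Big\{u>0:\ \lambda_-(z-x)\le\log\frac{u(z)}{u(x)}\le\lambda_+(z-x)\ \text{ for } a\le x<z\le b\Big\}.$$

The functions $e_\pm(x)=\exp\{\lambda(x-x_0)\pm L|x-x_0|\}$ belong to $\mathcal C$, and

$$u(x_0)e_-\le u\le u(x_0)e_+\qquad(u\in\mathcal C). \tag{4}$$

Given nonnegative weights $w_1,\dots,w_n$, not all zero, define $\hat g_w=\varphi(\cdot\,;\hat\alpha)$ by the estimating equation

$$\sum_{i=1}^nw_i\{y_i-\varphi(x_i;\hat\alpha)\}=0. \tag{5}$$

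By (4), the difference quotients of $S(\alpha)=\sum_iw_i\varphi(x_i;\alpha)$ lie between the positive numbers $A_\pm=w\cdot\mathbf e_\pm$. Thus (5) has exactly one root, which bisection will find. The error $u=\hat g_w-g$ satisfies

$$w\cdot\mathbf u=w\cdot\varepsilon,\qquad u\in\mathcal C\cup(-\mathcal C)\cup\{0\}. \tag{6}$$

Estimating equations with fixed weights are classical. We will show that suitable weights make (5) minimax among all estimators.

## 3. Theoretical Properties

### 3.1 The Conditional Bias and Variance

Put $\alpha=g(x_0)$, $Z=w\cdot\varepsilon$ and $\psi=S^{-1}$, so that $\hat\alpha=\psi(S(\alpha)+Z)$. The difference quotients of $\psi$ lie in $[1/A_+,1/A_-]$. Hence $|\hat\alpha-\alpha|\le|Z|/A_-$. Also, $\hat\alpha-\alpha$ differs from the mean-zero variable $\frac12(A_-^{-1}+A_+^{-1})Z$ by at most $\frac12(A_-^{-1}-A_+^{-1})|Z|$. Writing a variance as half the expected squared difference of two independent copies gives $\operatorname{Var}\hat\alpha\ge \operatorname{Var}(Z)/A_+^2$.

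Suppose further that $F_p=\partial F/\partial p$ is continuous and $M$-Lipschitz in $p$, and that $w_i=0$ when $|x_i-x_0|>h$. Since

$$\frac{\partial\varphi(x;\alpha)}{\partial\alpha}=\exp\int_{x_0}^xF_p(z,\varphi(z;\alpha))\,dz,$$

the function $\log S'$ has Lipschitz constant $Mhe^{\Lambda h}$. Then $\psi'$ has Lipschitz constant $Mhe^{\Lambda h}/A_-^2$, and Taylor's formula bounds the bias. We have proved the following.

**Theorem 1.** *Under (I) and (II), for every design and every $x_0\in[a,b]$,*

$$\frac{\sigma^2\|w\|^2}{A_+^2}\le\operatorname{Var}\hat g_w(x_0)\le E\{\hat g_w(x_0)-g(x_0)\}^2\le\frac{\sigma^2\|w\|^2}{A_-^2},$$

$$|\operatorname{Bias}\hat g_w(x_0)|\le\frac{\sigma\|w\|}2\Big(\frac1{A_-}-\frac1{A_+}\Big).$$

*Under the further conditions just stated, the absolute bias is also at most $\frac12Mhe^{\Lambda h}\sigma^2\|w\|^2/A_-^2$.*

To compare with [8], take $w_i=K((x_i-x_0)/h)$, where $K$ is a bounded density on $[-1,1]$. Let the design be sampled from a density $f$ that is continuous and positive at the interior point $x_0$, and let $h\to0$ with $nh\to\infty$. Then $A_\pm=\{1+O(h)\}\sum w_i$. By Chebyshev's inequality,

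$$\frac{\|w\|^2}{(\sum w_i)^2}=\frac{R(K)}{nhf(x_0)}\{1+o_p(1)\}.$$

The variance is therefore asymptotic to (2). The bias is $O_p(\sqrt{h/n})$ under (I), is $O_p(1/n)$ under the further condition on $F_p$, and is zero for a linear equation.

### 3.2 The Optimal Weights

Let $N$ be a continuous seminorm on $C[a,b]$ that does not vanish identically on $\mathcal C$. Examples are $|u(x_0)|$, $\|u\|$, $\|u\|_\infty$ and the $L^2$ norm. Define

$$\rho(N)=\min\{\|w\|^2:\ w\in\mathbb R^n,\ w\cdot\mathbf u\ge N(u)\text{ for all }u\in\mathcal C\}. \tag{7}$$

It suffices to impose the constraints on $\mathcal C_1=\{u\in\mathcal C:u(a)=1\}$, which is compact by the Arzelà–Ascoli theorem. The feasible set is closed and convex. It contains large multiples of $(1,\dots,1)$ and excludes $0$. So (7) has a unique minimizer $w^*\neq0$, which depends on neither $\sigma$ nor the choice of $F\in\mathcal F$.

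For $N(u)=|u(x_0)|$, the vector $\mathbf e_-/\|e_-\|^2$ is feasible by (4). The constraint for $u=e_-$ shows that it is optimal. Thus $\rho=1/\|e_-\|^2$, as in (3). The optimal kernel is a tilted two-sided exponential with bandwidth $1/L$, whatever the sample size.

The next lemma turns the optimal weights into a covariance matrix bounded by the identity. It is the reason that the upper and lower bounds agree exactly.

**Lemma 1.** *The entries of $w^*$ are positive. There are $u_1,\dots,u_\ell\in\mathcal C$ and $p_1,\dots,p_\ell>0$ such that*

$$N(u_j)=w^*\cdot\mathbf u_j=1,\qquad w^*=\sum_jp_j\mathbf u_j,\qquad \sum_jp_j=\rho(N),\qquad \sum_jp_j\mathbf u_j\mathbf u_j^T\preceq I .$$

*Proof.* Let $\mathcal A=\{u\in\mathcal C_1:w^*\cdot\mathbf u=N(u)\}$. The convex cone generated by $\{\mathbf u:u\in\mathcal A\}$ is closed, because the convex hull of these vectors is compact and excludes $0$.

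Suppose that $w^*$ lies outside this cone. Separation gives $z$ with $z\cdot w^*<0$ and $z\cdot\mathbf u\ge0$ on $\mathcal A$. After adding a small multiple of $(1,\dots,1)$ to $z$, we may assume $z\cdot\mathbf u>0$ on $\mathcal A$. On the compact set $\{u\in\mathcal C_1:z\cdot\mathbf u\le0\}$, the slack $w^*\cdot\mathbf u-N(u)$ is then bounded away from zero. For small $t>0$, the vector $w^*+tz$ is feasible and shorter than $w^*$, a contradiction.

Hence $w^*=\sum p_j\mathbf u_j$ with $u_j\in\mathcal A$ and $p_j>0$. Its entries are positive, so $N(u_j)=w^*\cdot\mathbf u_j>0$. Rescale $u_j$ and $p_j$ so that $N(u_j)=1$. Taking the inner product with $w^*$ gives $\sum p_j=\|w^*\|^2$.

The last assertion is an instance of the Schur test. For $z\in\mathbb R^n$, positivity and the Cauchy–Schwarz inequality give

$$\sum_jp_j(\mathbf u_j\cdot z)^2\le\sum_jp_j(\mathbf u_j\cdot w^*)\sum_i\frac{u_j(x_i)z_i^2}{w_i^*}=\sum_iz_i^2.\qquad\square$$

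### 3.3 The Exact Minimax Risk

An estimator is a Borel map $T:\mathbb R^n\to C[a,b]$. It may depend on $F$, $N$, $\sigma$ and the design. Its maximal risk is the supremum of $E\,N(T(y)-g)^2$ over all solutions $g$ and all error laws satisfying (II). Let $\mathcal R_F(N)$ be the infimum of the maximal risk over $T$.

The maximal risk is unchanged if we admit every mean-zero law with covariance $\Sigma\preceq\sigma^2I$. To see this, mix such a law, with probability $\eta$, with the centred normal law of covariance $\{\sigma^2I-(1-\eta)\Sigma\}/\eta$. The mixture satisfies (II) and retains at least the fraction $1-\eta$ of the risk. We use the larger class in lower bounds.

We first construct equations whose solutions realize the directions $u_j$. A *chain* is a finite sequence $0=d_0,d_1,\dots,d_\ell$ with $d_j-d_{j-1}\in\mathcal C$. Functions $g_0,\dots,g_\ell$ form an *$\eta$-copy of the chain at scale $r>0$* if

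$$\|(g_j-g_0)/r-d_j\|_\infty<\eta\qquad\text{for all }j.$$

Let $\mathcal F^*$ consist of those $F\in\mathcal F$ whose solutions contain, for every chain and every $\eta>0$:

- **(A)** an $\eta$-copy at every prescribed scale;
- **(B)** for every nonempty open interval $J$, an $\eta$-copy at some scale with all $g_j(a)\in J$.

Give $\mathcal F$ the topology of uniform convergence on compact sets, in which it is completely metrizable.

**Lemma 2.** *The set $\mathcal F^*$ contains a dense $G_\delta$ subset of $\mathcal F$. If $L=0$, then $\mathcal F^*=\mathcal F$.*

*Proof.* If $L=0$, adding a member of $\mathcal C$ to a solution gives another solution, so exact copies exist.

In general, it suffices to check (A) at scale one, since positive multiples of chains are chains. The cone $\mathcal C$ is separable, and smoothing $\log u$ shows that its $C^1$ members are dense. We need therefore consider only countably many $C^1$ chains, rational $\eta$, and intervals with rational endpoints. Each resulting condition defines an open subset of $\mathcal F$, because solutions depend continuously on $F$ by Gronwall's inequality. By Baire's theorem, it remains to show that each subset is dense.

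Take $F\in\mathcal F$, one of its solutions $g_0$, and $r>0$. Put $g_j=g_0+rd_j$ and $u_j=d_j-d_{j-1}$, and define

$$\tilde F(x,p)=\begin{cases}F(x,p),&p\le g_0(x),\\[2pt] g_{j-1}'(x)+\{p-g_{j-1}(x)\}\,u_j'(x)/u_j(x),&g_{j-1}(x)\le p\le g_j(x),\\[2pt] F(x,p-rd_\ell(x))+rd_\ell'(x),&p\ge g_\ell(x).\end{cases}$$

The pieces agree along their boundaries and have slopes in $[\lambda_-,\lambda_+]$. Thus $\tilde F\in\mathcal F$, and every $g_j$ solves $g'=\tilde F(x,g)$.

For (A), take $r=1$ and choose $g_0$ with its graph above a given compact set. Then $\tilde F=F$ on that set. For (B), take $g_0(a)\in J$ and let $r\to0$. Then $\tilde F-F=O(r)$ uniformly, and eventually every $g_j(a)$ lies in $J$. $\square$

Next we construct the errors. As in the constrained risk inequality of Brown and Low [2], accuracy at some parameter values forces a loss at another. Here the losses from different directions add.

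**Lemma 3.** *Let $u_j\in\mathcal C$ and $p_j>0$ satisfy $\sum_{j=1}^\ell p_j\mathbf u_j\mathbf u_j^T\preceq I$. Put $V=\sum_jp_jN(u_j)^2$, and let $0<\gamma<1$. For all sufficiently large $\omega$, independently of $\sigma$, the following holds. If continuous functions $g_0,\dots,g_\ell$ form a $1$-copy of the chain $d_j=\sum_{i\le j}\omega^iu_i$ at a scale $r\ge\sigma$, then every estimator has maximal risk at least $\gamma\sigma^2V$ over $\{g_0,\dots,g_\ell\}$.*

*Proof.* Put $r_j=r\omega^j$ and $v_j=(g_j-g_0)/r_j$ for $j\ge1$. Then $\|v_j-u_j\|_\infty=O(1/\omega)$ and $\sigma/r_j\le1/\omega$. All remainder terms below are uniform in $r$, $\sigma$ and the copy. Fix $\gamma'\in(\gamma,1)$, and set

$$q_j=\frac{\gamma'\sigma^2p_j}{r_j^2},\qquad q=\sum_jq_j=O(\omega^{-2}),\qquad \mu=\sum_jq_jr_j\mathbf v_j=O(\sigma/\omega).$$

Let $\varepsilon=r_j\mathbf v_j$ with probability $q_j$, and let $\varepsilon=-\mu/(1-q)$ with the remaining probability. This law has mean zero and covariance

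$$\gamma'\sigma^2\sum_jp_j\mathbf v_j\mathbf v_j^T+\frac{\mu\mu^T}{1-q}\preceq\{\gamma'+O(1/\omega)\}\sigma^2I.$$

It is therefore admissible for large $\omega$.

We may suppose that $T$ has maximal risk at most $\sigma^2V$. Taking the regression function $g_j$ and zero errors gives $N(T(\mathbf g_j)-g_j)\le\sigma\sqrt V$. Now take the regression function $g_0$ and the errors just constructed. The outcome $\varepsilon=r_j\mathbf v_j$ gives $y=\mathbf g_j$. By the triangle inequality, the risk is at least

$$\sum_jq_j\{r_jN(v_j)-\sigma\sqrt V\}_+^2\ \ge\ \gamma'\sigma^2\sum_jp_j\{N(v_j)-\sqrt V/\omega\}_+^2 .$$

The last sum tends to $V$ as $\omega\to\infty$. $\square$

**Theorem 2 (exact minimax risk).** *Assume (I) and (II). For every $n$, every design and every seminorm $N$ as in Section 3.2, the following statements hold.*

1. *For every $F\in\mathcal F$ and every solution $g$, we have $N(\hat g_{w^*}-g)\le|w^*\cdot\varepsilon|$. In particular, $E\,N(\hat g_{w^*}-g)^2\le\sigma^2\rho(N)$.*
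2. *For every $F\in\mathcal F^*$ and every $\sigma>0$,*
$$\mathcal R_F(N)=\sigma^2\rho(N).$$
3. *Let $F\in\mathcal F^*$, and suppose that $g(a)$ is known to lie in a given nonempty open interval. Then the minimax risk is $\{1+o(1)\}\sigma^2\rho(N)$ as $\sigma\to0$.*
4. *For $N(u)=|u(x_0)|$, the equality in part 2 also holds when the errors are known to be independent and normal.*

*Proof.* Part 1 follows from (6) and the constraints in (7).

For part 2, apply Lemma 3 to the $u_j$ and $p_j$ of Lemma 1, for which $V=\rho(N)$. Property (A) supplies the copy at scale $\sigma$. Then let $\gamma\to1$.

For part 3, fix $\gamma$ and $\omega$. Property (B) supplies a copy within the given interval at some scale $r$, and Lemma 3 applies whenever $\sigma\le r$. Part 1 gives the matching upper bound.

For part 4, we use two classical facts about a normal mean restricted to a compact interval (see [1]). Its minimax squared error is the Bayes risk of a finitely supported prior, and it tends to the variance as the interval grows. Hence, for $\gamma<1$, some prior on points $s_0<\dots<s_\ell$ has Bayes risk greater than $\gamma\sigma^2/\|e_-\|^2$ for estimating $s$ from $s\mathbf e_-+\varepsilon$.

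Here $s$ is the value at $x_0$ of the hypothesis $se_-$. Adding a known function to all hypotheses leaves the Bayes risk unchanged. The Bayes risk is also continuous under uniform perturbations of the hypotheses, because estimators can be confined to a bounded range and normal laws are continuous in total variation. Apply (A) to the chain $(s_j-s_0)e_-$ at scale one with $\eta$ small, and let $\gamma\to1$. $\square$

The same set $\mathcal F^*$ serves all designs, losses and noise levels. Once these and $\gamma<1$ are fixed, the proof gives $\mathcal R_F(N)\ge\gamma\sigma^2\rho(N)$ on an open dense subset of $\mathcal F$. By mollification, this subset contains infinitely differentiable functions. Assuming smoothness would therefore not lower the constant in part 1.

### 3.4 The Effective Number of Parameters

Let $D$ be the value of $\rho$ for the in-sample norm $N(u)=\|u\|$. In a linear model, least squares has in-sample risk $\sigma^2$ times the number of parameters. We may thus regard $D$ as an effective number of parameters.

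**Theorem 3.** *For every design,*

$$1\le D\le1+\sum_{i=1}^{n-1}\tanh\frac{L(x_{i+1}-x_i)}2\le\min\Big\{n,\ 1+\frac{L(b-a)}2\Big\}. \tag{8}$$

*Suppose further that $\lambda_\pm=\pm L$ with $L>0$, that the design is equally spaced with spacing $\tau/L$, and that $n\tau\ge1$. Put $t=\tanh(\tau/2)$ and $c=t(1+t^2)/2$. Then*

$$\sqrt{nc}\,\Big(1-\frac1{n\tau}\Big)\le\sqrt D\le\sqrt{nc}+3. \tag{9}$$

In the setting of (9), $D\sim nc$ whenever $nc\to\infty$. For a design filling $[a,b]$ with $\tau\to0$ and $L(b-a)\to\infty$, this gives $D\sim L(b-a)/4$. For a sparse design with $n,\tau\to\infty$, it gives $D\sim n$, so (8) is asymptotically attained.

The first upper bound in (8) is the *magnitude* of the design in the metric $L|x-z|$. Its formula, and the vector $\mu$ used below, are due to Leinster and Willerton [14].

*Proof of (8).* The constraints in (7) imply $\|w^*\|\ge1$. For the upper bound, put $Z_{il}=e^{-L|x_i-x_l|}$. This matrix is positive semidefinite.

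Let $u,v\in\mathcal C$ have $\|u\|=\|v\|=1$, and write $u_i=u(x_i)$ and $v_i=v(x_i)$. Since $\log(u/v)$ is $2L$-Lipschitz, $u_iv_lZ_{il}^2\le u_lv_i$. The numbers $u_i^2v_l^2$ sum to one, so Jensen's inequality gives

$$\Big(\sum_{i,l}u_i^2v_l^2Z_{il}\Big)^2\le\sum_{i,l}u_i^2v_l^2Z_{il}^2\le(\mathbf u\cdot\mathbf v)^2.$$

Apply this to each pair of functions from Lemma 1. With $\nu_i=\sum_jp_ju_j(x_i)^2$, we obtain

$$\nu^TZ\nu\le\|w^*\|^2=D,\qquad\sum_i\nu_i=D.$$

Put $t_l=\tanh\{L(x_{l+1}-x_l)/2\}$ for $1\le l<n$, $t_0=t_n=1$, and $\mu_l=(t_{l-1}+t_l)/2$. The identity $t_l(Z_{il}+Z_{i,l+1})=|Z_{il}-Z_{i,l+1}|$ gives

$$(Z\mu)_i=\tfrac12(Z_{i1}+Z_{in})+\tfrac12\sum_{l=1}^{n-1}|Z_{il}-Z_{i,l+1}|=1.$$

Therefore

$$D^2=(\nu^TZ\mu)^2\le(\nu^TZ\nu)(\mu^TZ\mu)\le D\sum_l\mu_l=D\Big(1+\sum_{l=1}^{n-1}t_l\Big).$$

The last inequality in (8) follows from $\tanh s\le\min(1,s)$. $\square$

*Proof of (9).* Put $q=e^{-\tau}$, so that $t=(1-q)/(1+q)$. Given $u\in\mathcal C$, extend $u_i=u(x_i)$ to all integers by $u_{1-j}=q^ju_1$ and $u_{n+j}=q^ju_n$ for $j\ge1$. Then $u_l\ge q^{|l-i|}u_i$ for all $i$ and $l$.

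Normalize the extended sequence to have sum one. Divide $(0,1)$ into consecutive intervals of lengths $u_i$, with midpoints $s_i$. Summing the geometric bounds on either side of $i$ gives

$$\min(s_i,1-s_i)\ge u_i\Big(\frac q{1-q}+\frac12\Big)=\frac{u_i}{2t}.$$

In particular, $u_i\le t$. The midpoint rule for $\min(s,1-s)$ is exact except on the interval containing $1/2$, where its error is at most $t^2/4$. Hence

$$\sum_iu_i^2\le2t\sum_iu_i\min(s_i,1-s_i)\le2t\Big(\frac14+\frac{t^2}4\Big)=c.$$

Undoing the normalization,

$$\|u\|\le\sqrt c\,\Big\{\sum_{i=1}^nu_i+\frac q{1-q}(u_1+u_n)\Big\}.$$

Let $b_j(x)=e^{-L|x-x_j|}$, which belongs to $\mathcal C$. By (4), $u_j\le\mathbf b_j\cdot\mathbf u/\|b_j\|^2$. Substituting this for $j=1$ and $j=n$ produces a feasible vector for (7). Its norm is at most

$$\sqrt{nc}+\frac{2q\sqrt c}{(1-q)\|b_1\|}=\sqrt{nc}+2\Big\{\frac{q^2(1+t^2)}{2(1-q^{2n})}\Big\}^{1/2}\le\sqrt{nc}+3.$$

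For the lower bound, geometric summation gives

$$\|b_j\|^2=\frac c{t^2}\Big(1-\frac{q^{2j}+q^{2(n+1-j)}}{1+q^2}\Big),\qquad\sum_jb_j(x_i)\le\frac1t .$$

Use $\sqrt s\ge s$ on $[0,1]$ and $2q^2/(1-q^2)\le1/\tau$, and add the constraints for $b_1,\dots,b_n$:

$$\frac{\sqrt c}t\Big(n-\frac1\tau\Big)\le\sum_j\|b_j\|\le w^*\cdot\sum_j\mathbf b_j\le\frac{\sqrt{nD}}t.\qquad\square$$

A bound of order $1+L(b-a)$ is available without solving (7). Partition $[a,b]$ into at most $1+2L(b-a)$ cells of length at most $1/(2L)$. On each occupied cell, take $w_i$ proportional to $e^{\lambda x_i}$, with Euclidean norm $\sqrt e$ over the cell. For $u\in\mathcal C$, the function $u(x)e^{-\lambda x}$ varies by at most a factor $\sqrt e$ on a cell. Hence $w\cdot\mathbf u\ge\|u\|$, and the in-sample risk is at most $e\{1+2L(b-a)\}\sigma^2$.

## 4. Comparison of Estimates

Table 1 compares the pointwise results. In the first two rows, the design density is positive, the point is interior and $F$ is sufficiently smooth.

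| Method | Bias | Variance | Mean squared error |
|---|---|---|---|
| DE1-$k$, $k$ odd [8, 11] | order $h^{k+1}$ | (2) | order $n^{-(2k+2)/(2k+3)}$ at the best $h$ |
| (5), kernel weights | $O_p(1/n)$ | (2) | asymptotic to (2) |
| (5), weights $\mathbf e_-$ | zero if $F$ is linear | at most (3) | at most (3), hence $O(1/n)$ for every design |

*Table 1. Pointwise accuracy when the equation is known and correct.*

Theorem 2 is exact for generic equations. For an arbitrary equation, we compare with a two-point bound in the manner of Le Cam [13] and Donoho [5]. For a class $\mathcal G\subset C[a,b]$, put

$$B(\mathcal G)=\sup_{g,\tilde g\in\mathcal G}\frac{\sigma^2N(\tilde g-g)^2}{4\sigma^2+\|\tilde g-g\|^2}.$$

Write $B_F$ when $\mathcal G$ is the set of solutions of (1).

**Lemma 4.** *Under (II), every estimator has maximal risk at least $B(\mathcal G)$ over $\mathcal G$. If $\hat g$ takes values in $\mathcal G$ and $E\|\hat g-g\|^2\le C\sigma^2$ at $g\in\mathcal G$, then $E\,N(\hat g-g)^2\le(4+C)B(\mathcal G)$.*

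*Proof.* The second assertion follows by taking expectations in $N(\hat g-g)^2\le B(\mathcal G)\{4+\|\hat g-g\|^2/\sigma^2\}$.

For the first, write $\tilde{\mathbf g}-\mathbf g=dz$, where $d\ge0$ and $z$ is a unit vector. Put $r=(\sigma^2+d^2/4)^{1/2}$ and $p=\frac12+d/(4r)$. Let $y=\frac12(\mathbf g+\tilde{\mathbf g})\pm rz$, where the plus sign has probability $p$ under $\tilde g$ and $1-p$ under $g$. Both error laws have mean zero and covariance $\sigma^2zz^T$.

At either outcome, $N(T-g)+N(T-\tilde g)\ge N(\tilde g-g)$. Since $ps^2+(1-p)s'^2\ge p(1-p)(s+s')^2$, the average of the two risks is at least $p(1-p)N(\tilde g-g)^2$. Finally, $p(1-p)=\sigma^2/(4\sigma^2+d^2)$. $\square$

**Theorem 4.** *Assume (I), and let the design be arbitrary.*

1. *Let $\hat g$ solve (5) with the optimal in-sample weights. Under (II), for every $F\in\mathcal F$ and every $N$, its maximal risk is at most*
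$$(4+D)B_F\le\{5+L(b-a)/2\}\,\mathcal R_F(N).$$
2. *Under independent normal errors, for every $F\in\mathcal F$ some estimator has in-sample risk at most $C_0\sigma^2$, and risk at most $(4+C_0)B_F$ for every $N$. The constant $C_0$ is absolute.*
3. *Let $N(u)=|u(x_0)|$, where $x_0-x_n\ge x_n-x_1$. For each $\sigma$, some $F\in\mathcal F$ has $\mathcal R_F(N)\ge DB_F/4$.*

Passing from independent normal errors to the class (II) can therefore multiply the minimax risk by a factor of order $D$. For the in-sample loss this happens generically, by Theorem 2. Part 3 shows that it can also happen at a single point.

*Proof.* Part 1 follows from Theorem 2, Lemma 4 and (8).

Part 2 is the standard argument with a net [13]. Choose increasing solutions $g_j$, $j\in\mathbb Z$, with $\|g_{j+1}-g_j\|=\sigma$, and select one whose vector is nearest to $y$. The increments are positive, so $\|g_j-g_l\|^2\ge|j-l|\sigma^2$. Relabel so that $g_0\le g<g_1$, and put $s_j=\|g_j-g\|/\sigma$. Then $s_0\le1$ and $s_j^2\ge|j|-1$.

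Selection of $g_j$ requires $2\varepsilon\cdot(\mathbf g_j-\mathbf g_0)\ge\sigma^2(s_j^2-s_0^2)$. Since $\|g_j-g_0\|\le\sigma(s_j+s_0)$, this has probability at most $\exp\{-(s_j-1)_+^2/8\}$. For an absolute constant $C$, the in-sample risk is at most

$$\sigma^2\sum_js_j^2e^{-(s_j-1)_+^2/8}\le C\sigma^2\sum_je^{-s_j^2/16}\le C\sigma^2\sum_je^{-(|j|-1)/16}.$$

Lemma 4 then gives the bound for general $N$.

For part 3, take $u_j$ and $p_j$ from Lemma 1 for the in-sample norm. The $u_j$ have equal norms, so each $\log(u_j/u_l)$ vanishes somewhere in $[x_1,x_n]$. The numbers $\log u_j(x_n)$ therefore differ by at most $2L(x_n-x_1)\le2L(x_0-x_n)$. We can thus redefine the $u_j$ to the right of $x_n$, staying in $\mathcal C$, so that they share a value $\kappa$ at $x_0$.

Choose $\omega$ large, and then choose $C^1$ functions $\tilde u_j\in\mathcal C$ sufficiently close to the $u_j$. Put $g_0=0$ and $g_j=\sigma\sum_{i\le j}\omega^i\tilde u_i$. Let $F(x,\cdot)$ interpolate the points $(g_j(x),g_j'(x))$ linearly, with its first and last pieces extended indefinitely. Then $F\in\mathcal F$, and Lemma 3 gives $\mathcal R_F(N)\ge0.9\,\sigma^2\kappa^2D$.

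The solutions form the polygonal line through the $g_j$, with its end segments extended. A positive difference of solutions is $u=\sum c_j\tilde u_j$ with $c_j\ge0$. Let $l$ be the largest index with $c_l>0$. If $c_j>0$ for some $2\le j\le l-2$, then $c_{l-1}=\sigma\omega^{l-1}$ and $\sum_{j=2}^{l-2}c_j\le c_{l-1}/(\omega-1)$. So at most three coefficients account for all but a fraction $O(1/\omega)$ of $\sum c_j$. Positivity gives $\|u\|^2\ge\sum c_j^2\|\tilde u_j\|^2$.

It follows that $u(x_0)^2\le3.1\,\kappa^2\|u\|^2$ once $\omega$ is large and the $\tilde u_j$ are close enough to the $u_j$. Hence $B_F\le3.1\,\sigma^2\kappa^2$, which proves part 3. $\square$

## 5. Growth Models and Higher-Order Equations

### 5.1 Sub-Exponential, Logistic and Gompertz Growth

Standard growth equations need not be generic, and weights tailored to them can do better. Suppose that $\alpha=g(x_0)$ lies in a compact interval $J$ of positive length, and that the corresponding solutions exist and are positive on $[a,b]$. The constants $r$, $\kappa>0$ and $\theta$ below are known. Put $v_\alpha=\partial\varphi/\partial\alpha$ and $E_x=e^{r(x-x_0)}$. Differentiating the explicit solutions gives Table 2.

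| Equation | $v_\alpha(x)$ | Convex in |
|---|---|---|
| $g'=rg^\theta$, $\ \frac12\le\theta<1$ | $\{1+(1-\theta)r(x-x_0)\alpha^{\theta-1}\}^{\theta/(1-\theta)}$ | $\alpha^{\theta-1}$ |
| $g'=rg(1-g/\kappa)$ | $E_x\{1+\alpha(E_x-1)/\kappa\}^{-2}$ | $\alpha$ |
| $g'=rg\log(\kappa/g)$ | $E_x^{-1}(\alpha/\kappa)^{1/E_x-1}$ | $\log\alpha$ |

*Table 2. Sensitivity of the solution to its value at $x_0$.*

Let $\alpha^*$ minimize $\|v_\alpha\|$ over $J$, and take $w=\mathbf v_{\alpha^*}$. Let $\hat\alpha$ minimize the absolute value of the left side of (5) over $J$. Put $V=\sigma^2/\|w\|^2$.

**Theorem 5.** *For these three models, under (II), $E(\hat\alpha-\alpha)^2\le V$ for every design and every $\alpha\in J$. For fixed $\sigma$, the minimax risk over $J$ is $V\{1-O(n^{-1/3})\}$, uniformly over designs.*

*Proof.* Use the variable in the last column of Table 2 as the parameter. The function $w\cdot\mathbf v_\alpha$ is convex in it, and has the same derivative at $\alpha^*$ as $\frac12\|v_\alpha\|^2$. The first-order condition, one-sided at an endpoint, shows that $\alpha^*$ also minimizes $w\cdot\mathbf v_\alpha$. Thus $S'\ge\|w\|^2$ on $J$, and $|\hat\alpha-\alpha|\le|w\cdot\varepsilon|/\|w\|^2$. This proves the upper bound.

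By compactness, $v_\alpha(x)$ is bounded away from zero and $|\partial_\alpha\log v_\alpha(x)|\le C$. In particular, $V=O(1/n)$ uniformly over designs. For large $n$, choose a point of $J$ at distance $\Delta=V^{1/3}$ from $\alpha^*$. The two solutions are at distance at most $\Delta e^{C\Delta}\|w\|$ on the design. Lemma 4 gives the lower bound $V/(4V^{1/3}+e^{2CV^{1/3}})$. $\square$

### 5.2 Higher-Order Equations and an Unknown Growth Rate

Solutions of higher-order equations can cross, so the argument based on (5) no longer applies. Let $\mathcal G\subset C^m[a,b]$ be a known class in which every difference $u$ of two members satisfies, for some fixed $H>0$,

$$|u^{(m)}|\le\sum_{j=0}^{m-1}H^{m-j}|u^{(j)}|. \tag{10}$$

This covers $g^{(m)}=F(x,g,\dots,g^{(m-1)})$ when $F$ is continuous and has Lipschitz constant $H^{m-j}$ in $g^{(j)}$. With $m=2$, it also covers exponential growth with an unknown rate $|\lambda|\le H/2$. Indeed, a difference of exponentials with rates $\lambda_1$ and $\lambda_2$ solves $u''=(\lambda_1+\lambda_2)u'-\lambda_1\lambda_2u$.

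Partition $[a,b]$ into $Q\le1+4mH(b-a)$ intervals of length at most $1/(4mH)$. Let $P$ be the orthogonal projection in $\mathbb R^n$ onto the values of functions that are polynomials of degree less than $m$ on each interval. Its rank is at most $mQ$.

Choose $\hat g\in\mathcal G$ so that $\|P(y-\hat{\mathbf g})\|$ is within $\sigma$ of its infimum. For measurability, take the first such member of a sequence whose vectors are dense in $\{\mathbf g:g\in\mathcal G\}$.

**Theorem 6.** *Under (10) and (II), for every design and every $g\in\mathcal G$,*

$$E\|\hat g-g\|^2\le11\,mQ\,\sigma^2.$$

*For every continuous seminorm $N$, the maximal risk of $\hat g$ is at most $4+11mQ$ times the minimax risk over $\mathcal G$.*

*Proof.* We first show that every difference $u$ satisfies

$$\|\mathbf u-P\mathbf u\|\le\|u\|/3. \tag{11}$$

Fix an interval $I$ of the partition, and let $\|\cdot\|_I$ be the Euclidean norm over its design points. If $I$ contains at most $m$ distinct design points, a polynomial of degree less than $m$ interpolates $u$ at them.

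Otherwise, put $M_j=H^{-j}\sup_I|u^{(j)}|$, and choose $k<m$ with $M_k=\max_{j<m}M_j$. By this choice and (10), $M_{k+1}\le mM_k$. The oscillation of $u^{(k)}$ on $I$ is therefore at most $\frac14\sup_I|u^{(k)}|$. Let $s$ be a value of $u^{(k)}/k!$ of largest modulus on the closure of $I$. Then $|u^{(k)}/k!-s|\le|s|/4$ throughout $I$.

Let $\pi$ be the monic polynomial of degree $k$ with least norm $\|\pi\|_I$. As an orthogonal polynomial, it has $k$ distinct zeros in $I$. Let $p_0$, of degree less than $k$, interpolate $u$ at those zeros, with $p_0=0$ if $k=0$. Put $p=p_0+s\pi$.

The interpolation remainder is $u(x)-p_0(x)=\pi(x)u^{(k)}(\xi)/k!$ for some $\xi\in I$. Hence

$$\|u-p\|_I\le\tfrac14|s|\,\|\pi\|_I\le\tfrac14\|p\|_I,$$

where the second inequality uses the minimality of $\pi$. It follows that $\|u-p\|_I\le\|u\|_I/3$. Summing squares over the intervals proves (11).

Consequently $\|u\|^2\le\frac98\|P\mathbf u\|^2$. The definition of $\hat g$ gives $\|P(\hat{\mathbf g}-\mathbf g)\|\le2\|P\varepsilon\|+\sigma$, and $E\|P\varepsilon\|^2\le mQ\sigma^2$. Therefore

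$$E\|\hat g-g\|^2\le\tfrac98\,(2\sqrt{mQ}+1)^2\sigma^2\le11\,mQ\,\sigma^2.$$

The last assertion follows from Lemma 4. $\square$

## 6. Discussion

For a known, generic Lipschitz first-order equation with uncorrelated errors, one weighted sum of the responses suffices to attain the minimax risk. This holds for every sample size, at boundaries and inside gaps. The weights depend on the design, the loss and the slope bounds, and no bandwidth has to be selected.

The exact constant is not claimed for each individual nonlinear equation. Theorem 4 bounds the loss of efficiency for every equation in $\mathcal F$, and Theorem 5 gives the asymptotically exact pointwise risk for three growth models. The errors in Lemma 3 are dependent and take rare large values. Theorem 4 shows that a normality assumption can then reduce the risk substantially.

Unlike DE1-$k$, the estimator requires solving the differential equation, and our bounds do not include numerical error. If the equation is misspecified, part 1 of Theorem 2 still holds with $g$ replaced by the solution $\tilde g$ satisfying $w^*\cdot\tilde{\mathbf g}=w^*\cdot\mathbf g$. The approximation error $N(\tilde g-g)$ must then be added to the root risk, and we make no claim of optimality in that case.
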